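\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{restated}[1]{\medskip\noindent\textbf{Theorem~\ref{#1}.}\itshape}{\par\medskip}
\newcommand{\kn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}

\title{Widom's Constant as an Ergodic Estimate for Toeplitz Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a bounded $H^{1/2}$ symbol and a real $C^2$ test function $F$, the error in the Toeplitz ergodic formula, multiplied by the size $n$, tends to Widom's constant. No estimate of order $1/n$ can have a smaller constant, and we determine when this one bounds the error. For the eigenvalues of all real symbols with range in an open interval, it does so at size $n$ if and only if $F'$ or $-F'$ is matrix monotone of order $n+1$ there. A similar criterion holds for the singular values of triangular Toeplitz matrices. For the singular values of all symbols with $\|f\|_\infty<M$, and $F(x)=G(x^2)$ with $G\in C^2$, the bound holds at all sizes if and only if $F'$ or $-F'$ is operator monotone on $(-M,M)$. Otherwise a single smooth symbol violates it at infinitely many sizes.
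\end{abstract}

\section{Introduction}

We write $\sigma_j(A)$ for the singular values of a matrix $A$ and $A^H$ for its conjugate transpose. All test functions are real-valued. A symbol $f\in L^1([-\pi,\pi])$ with Fourier coefficients $f_k$ generates the Toeplitz matrices $T_n(f)=[f_{i-j}]_{i,j=1}^n$. We call $f$ \emph{analytic} if $f_k=0$ for $k<0$, so that $T_n(f)$ is lower triangular. Our symbols belong to the class
\[
\K=\Big\{f\in L^\infty([-\pi,\pi]):\ \kn f^2:=\sum_{k\in\mathbb Z}|k||f_k|^2<\infty\Big\}.
\]
The theorems of Szeg\H o and Avram--Parter \cite[Chapter 5]{BS} give an \emph{ergodic formula}: the mean of a test function over the eigenvalues or singular values of $T_n(f)$ tends to its mean over the values of $f$ or $|f|$. We study $n$ times the error.

\begin{definition}[\textbf{error in the ergodic formula}]
We consider two settings.
\begin{itemize}
\item[(S)] Let $0<M\le\infty$, $G\in C^2[0,M^2)$ and $F(x)=G(x^2)$. For $f\in\K$ with $\|f\|_\infty<M$, set
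\[
E_n(f,F)=\frac n{2\pi}\int_{-\pi}^\pi F(|f(\theta)|)\,d\theta-\sum_{j=1}^nF(\sigma_j(T_n(f))).
\]
\item[(H)] Let $I$ be an open interval and $F\in C^2(I)$. For real $f\in\K$ with essential range in $I$, set
\[
E_n(f,F)=\frac n{2\pi}\int_{-\pi}^\pi F(f(\theta))\,d\theta-\Tr F(T_n(f)).
\]
\end{itemize}
The two agree when both apply. \emph{Widom's constant} is $W(f,F)=\lim_{n\to\infty}E_n(f,F)$.
\end{definition}

The existence of the limit goes back to Widom \cite{W82,W89}; see Section~\ref{sec:toep}. Motivated by applications to bosonic channels \cite{MBGF}, Barbarino \cite{Bar} proved an estimate valid at every size. In setting (S), for $G\in C_c^3(\R)$, it reads
\begin{equation}\label{eq:bar}
|E_n(f,F)|\le2\kn f^2\big[c_1+2c_2\|f\|_\infty^2\big],
\end{equation}
with explicit $c_1,c_2$ depending on $G$. He left open how much it can be improved.

An inequality of Laptev and Safarov \cite{LS} lowers the right-hand side to $\frac12\|F''\|_\infty\kn f^2$. On the other hand, a bound that holds for all large $n$ cannot be less than $|W(f,F)|$. The best conceivable form of \eqref{eq:bar} is therefore
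\begin{equation}\label{eq:WB}
|E_n(f,F)|\le|W(f,F)|.
\end{equation}

Some cases of \eqref{eq:WB} are classical. For $F=\log$ and $f>0$ it follows from Szeg\H o's monotonicity of normalised Toeplitz determinants, and for $n=1$ it is then the Lebedev--Milin inequality; see \cite{W88} and \cite[Chapter 6]{Sim}. More generally, it follows from the strong subadditivity of Audenaert, Hiai and Petz \cite{AHP} when $F'$ is operator monotone. Lewin and Sabin \cite{LeSa} showed that operator monotonicity is necessary for a related inequality, required there for all Hermitian matrices of all dimensions. We know of no earlier converse for Toeplitz matrices, and of no exact condition at a given size.

Recall that $g$ is \emph{$d$-monotone} on $I$ if $A\le B$ implies $g(A)\le g(B)$ for all Hermitian $d\times d$ matrices with spectra in $I$. It is \emph{operator monotone} if this holds for every $d$. Our first result matches each size with one order of monotonicity.

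\begin{theorem}\label{th:1}
Fix $n\ge1$.
\begin{itemize}
\item[(i)] In setting (H), inequality \eqref{eq:WB} holds for every symbol if and only if $F'$ or $-F'$ is $(n+1)$-monotone on $I$.
\item[(ii)] In setting (S), inequality \eqref{eq:WB} holds for every analytic symbol if and only if $xG'(x)$ or $-xG'(x)$ is $(n+1)$-monotone on $(0,M^2)$.
\end{itemize}
When the condition fails, there is a counterexample that is a trigonometric polynomial of degree at most $n+1$.
\end{theorem}

The bound thus becomes harder to satisfy as $n$ grows. In case (i), its validity at size $n$ implies its validity at all smaller sizes, and it forces $F\in C^{2n}$ by \cite[Corollary 1.6]{Hei}. For $n=1$ and smooth $F$ with $F''>0$, the condition says that $1/\sqrt{F''}$ is concave. This extends the Lebedev--Milin inequality beyond the operator monotone class.

One may hope to recover \eqref{eq:WB} by taking smooth symbols and discarding finitely many sizes, depending on the symbol. The next theorem shows that this gains nothing.

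\begin{theorem}\label{th:2}
In setting (S), the following are equivalent.
\begin{itemize}
\item[(a)] Inequality \eqref{eq:WB} holds for every symbol and every $n\ge1$.
\item[(b)] For every real $f\in C^\infty_{per}[-\pi,\pi]$ with $\|f\|_\infty<M$, it holds for all but finitely many $n$.
\item[(c)] $F'$ or $-F'$ is operator monotone on $(-M,M)$.
\end{itemize}
\end{theorem}

The new implication is (b)$\Rightarrow$(c). Operator monotone functions on $\R$ are affine \cite{Don}. Hence, for \emph{every} real $G\in C_c^3(\R)$ that is not identically zero on $[0,\infty)$, some smooth symbol violates \eqref{eq:WB} infinitely often. By contrast, $G(x)=-\log(1-x)$ satisfies (c) with $M=1$. The function $G(x)=\log(1+x)$ satisfies the condition of Theorem~\ref{th:1}(ii) for every $n$, with $M=\infty$.

Finally, the excess over Widom's constant can be arbitrarily large.

\begin{theorem}\label{th:3}
In setting (H) with $I=\R$, let $F$ be convex and not affine, with bounded derivative. For every $n\ge1$ and $C>0$ there is a real Lipschitz symbol $f$ with $E_n(f,F)>C\,|W(f,F)|$.
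\end{theorem}

This covers smoothed ReLU functions. It also covers $F(x)=\sqrt{1+x^2}$, for which it is a statement on singular values.

The positive half of Theorem~\ref{th:1} comes from a finite-order version of strong subadditivity, Theorem~\ref{th:ssa} below.

\section{Known results}

\subsection{Toeplitz matrices}\label{sec:toep}

\begin{lemma}[\cite{LS}]\label{lem:LS}
We have $|E_n(f,F)|\le\frac12\max|F''|\,\kn f^2$. The maximum is over the convex hull of the essential range of $f$ in (H), and over $[-\|f\|_\infty,\|f\|_\infty]$ in (S). In (H), $E_n(f,F)\ge0$ if $F$ is convex on that hull.
\end{lemma}

\begin{proof}
In (H), regard orthonormal eigenvectors $v_j$ of $T_n(f)$, with eigenvalues $\lambda_j$, as trigonometric polynomials. Then $\sum_j|v_j|^2=n$ and
\[
E_n(f,F)=\sum_j\frac1{2\pi}\int_{-\pi}^\pi\big[F(f)-F(\lambda_j)-F'(\lambda_j)(f-\lambda_j)\big]|v_j|^2d\theta .
\]
Compare with $E_n(f,x^2)=\sum_k\min(|k|,n)|f_k|^2$. In (S), argue in the same way with the Hermitian block symbol $\mathbf f=\left[\begin{smallmatrix}0&f\\ \overline f&0\end{smallmatrix}\right]$. The eigenvalues of $T_n(\mathbf f)$ are $\pm\sigma_j(T_n(f))$.
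\end{proof}

In (S), the limit $W$ exists for polynomial $G$ by \cite[Theorem 1]{W89}, and so for $G\in C^2$ by Lemma~\ref{lem:LS}.

We also need a local form of the lemma in (S). If $\|f-a\|_\infty\le\rho<a/2$, then $|f|$ and all singular values lie in $[a-\rho,a+\rho]$, and only the values of the test function there matter. Multiplying by a cutoff at scale $\rho$ and extending evenly gives, with an absolute constant $C$,
\begin{equation}\label{eq:local}
|E_n(f,\Phi)|\le C\max_{|x-a|\le2\rho}|\Phi''(x)|\,\kn f^2\qquad\text{if }\Phi(a)=\Phi'(a)=0.
\end{equation}

\begin{lemma}[circle version of \cite{W82}]\label{lem:W}
Let $\eta(t)=-t\log t-(1-t)\log(1-t)$. In (H), the limit $W$ exists and
\[
W(f,F)=\frac1{4\pi^2}\iint\frac{U_F(f(\theta),f(\phi))}{|e^{\ii\theta}-e^{\ii\phi}|^2}\,d\theta\,d\phi,\qquad
U_F(x,y)=(x-y)^2\int_0^1F''(tx+(1-t)y)\,\eta(t)\,dt .
\]
\end{lemma}

For $F=x^2$ this is Douglas' formula for $\kn f^2$. For $F=-\log(x-\lambda)$, with $\lambda$ below the range of $f$, we have $U_F=\frac12\log^2\frac{x-\lambda}{y-\lambda}$, and the lemma is the strong Szeg\H o theorem \cite[Chapter 6]{Sim}. The general case follows by density in $C^2$ and Lemma~\ref{lem:LS}.

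A \emph{closed walk} is a vector $\mathbf k\in\mathbb Z^r$ with $k_1+\dots+k_r=0$. Its \emph{range} $R(\mathbf k)$ is its largest partial sum minus its smallest one. Counting the indices in a matrix product, as in Kac \cite{Kac}, gives
\[
\Tr\,T_n(g^{1})\cdots T_n(g^{r})=\sum_{\mathbf k\text{ closed}}(n-R(\mathbf k))_+\,g^1_{k_1}\cdots g^r_{k_r}
\]
for trigonometric polynomials $g^1,\dots,g^r$. Hence, for a trigonometric polynomial $f$ in (H),
\begin{equation}\label{eq:kac}
W(f,x^r)-E_n(f,x^r)=\sum_{\mathbf k\text{ closed}}(R(\mathbf k)-n)_+\,f_{k_1}\cdots f_{k_r}.
\end{equation}
In (S) with $G=x^r$ the same formula holds with $2r$ steps, the coefficients being taken alternately from $f$ and $\overline f$.

\subsection{Matrix monotone functions}

We denote divided differences by $[x_1,\dots,x_m]_g$, and put
\[
g_y(x)=[x,y]_g,\qquad D_d(g,a)=\left[\frac{g^{(p+q-1)}(a)}{(p+q-1)!}\right]_{p,q=1}^d .
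\]
For $g\in C^1$, the function $g_y(x)$ is jointly continuous. The class of $d$-monotone functions decreases with $d$ and is closed under pointwise limits.

\begin{lemma}[{\cite[Theorems 1.1, 1.2, 4.1 and Corollary 1.5]{Hei}}]\label{lem:mono}
Let $g\in C^1(I)$.
\begin{enumerate}
\item (Loewner) If $g$ is $2$-monotone, then $g'(x)g'(y)\ge[x,y]_g^2$.
\item (Dobsch, Donoghue) A smooth $g$ is $d$-monotone if and only if $D_d(g,a)\ge0$ for all $a\in I$.
\item (Donoghue) If $g$ is $d$-monotone near each point of $I$, then it is $d$-monotone on $I$.
\item (Hein\"avaara) If $g$ is $d$-monotone, then $[x_1,\dots,x_{2d}]_{g|q|^2}\ge0$ for all distinct $x_i\in I$ and all complex polynomials $q$ of degree less than $d$.
\end{enumerate}
\end{lemma}

The following consequence deals with the absolute values in \eqref{eq:WB}.

\begin{lemma}\label{lem:sign}
Let $g\in C^1(I)$ and $d\ge2$. Suppose that $g'(a)\,g$ is $d$-monotone near $a$ whenever $g'(a)\ne0$. Then $g$ or $-g$ is $d$-monotone on $I$.
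\end{lemma}

\begin{proof}
We may assume that $\{g'>0\}$ has a component $J$. By item 3, $g$ is $d$-monotone on $J$. If $J$ had an endpoint $y\in I$, item 1 and continuity would give $0=g'(x)g'(y)\ge[x,y]_g^2>0$ for $x\in J$. Hence $J=I$.
\end{proof}

\section{Trace Inequalities}

Here we prove the sufficiency statements. The first step of the next proof adapts the resolvent computation in \cite[Lemma 3.3]{Hei}. The second step removes any restriction on the size of the matrix.

\begin{lemma}\label{lem:comp}
Let $g\in C^1(I)$ be $(n+1)$-monotone and $y\in I$. Let $B$ be a Hermitian matrix of any size with spectrum in $I$, and let $B_{\mathcal V}$ be its compression to a subspace $\mathcal V$ with $\dim\mathcal V\le n$. Then
\[
g_y(B)\ge g_y(B_{\mathcal V})\oplus0 .
\]
\end{lemma}

\begin{proof}
For any subspace $\mathcal N$, write $H(\mathcal N)=g_y(B_{\mathcal N})\oplus0$.

Suppose first that $B$ has size $d\le n+1$ and $\mathcal V=e^\perp$ for a unit vector $e$. By continuity we may assume that $y$ and the eigenvalues $x_1,\dots,x_{2d-1}$ of $B$ and $B_{\mathcal V}$ are all distinct. Fix a vector $v$ and let $S=(z-B)^{-1}$, with $z$ real. By Cramer's rule,
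\[
e^HSe=\frac{\det(z-B_{\mathcal V})}{\det(z-B)},\qquad e^HSv=\frac{q(z)}{\det(z-B)},\qquad\deg q<d.
\]
The Schur complement formula gives
\[
v^H\big[S-(z-B_{\mathcal V})^{-1}\oplus0\big]v=\frac{|e^HSv|^2}{e^HSe}=\frac{|q(z)|^2}{\prod_i(z-x_i)} .
\]
Multiply the residue at $x_i$ by $g_y(x_i)$ and sum over $i$. We obtain
\[
v^H[g_y(B)-H(\mathcal V)]v=[x_1,\dots,x_{2d-1}]_{g_y|q|^2}=[x_1,\dots,x_{2d-1},y]_{(g-g(y))|q|^2}.
\]
The term $g(y)|q|^2$ has degree at most $2d-2$ and contributes zero. What remains is nonnegative by Lemma~\ref{lem:mono}.

In general, let $\mathcal E_k$ be spanned by the first $k$ vectors of an orthonormal eigenbasis of $B$. The spaces $\mathcal V_k=\mathcal V+\mathcal E_k$ increase from $\mathcal V$ to the whole space. There are orthogonal decompositions
\[
\mathcal V_{k-1}=\mathcal E_{k-1}\oplus\mathcal N,\qquad\mathcal V_k=\mathcal E_{k-1}\oplus\mathcal N',
\]
with $\mathcal N\subset\mathcal N'$ and $\dim\mathcal N'\le\dim\mathcal N+1\le n+1$. Since $\mathcal E_{k-1}$ reduces $B$,
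\[
H(\mathcal V_k)-H(\mathcal V_{k-1})=H(\mathcal N')-H(\mathcal N).
\]
This is nonnegative by the first case, applied to $B_{\mathcal N'}$. Summing over $k$ finishes the proof.
\end{proof}

For a block matrix $A=[A_{ij}]_{i,j=1}^3$ with square diagonal blocks, put $A'=[A_{ij}]_{i,j=1}^2$ and $A''=[A_{ij}]_{i,j=2}^3$. From now on, $\gamma(x)=xG'(x)$.

\begin{theorem}\label{th:ssa}
Let $A_{22}$ have size at most $n$, possibly zero, and let $A_{11},A_{33}$ have any size. Then
\begin{equation}\label{eq:ssa}
\tau(A)+\tau(A_{22})\ge\tau(A')+\tau(A'')
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] $A$ is Hermitian with spectrum in $I$, $\tau(X)=\Tr F(X)$ with $F\in C^2(I)$, and $F'$ is $(n+1)$-monotone.
\item[(ii)] $A$ is block lower triangular with $\|A\|<M$, $\tau(X)=\Tr G(XX^H)$ with $G\in C^2[0,M^2)$, and $\gamma$ is $(n+1)$-monotone on $(0,M^2)$.
\end{itemize}
\end{theorem}

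\begin{proof}
We begin with a differentiation formula. For $0<s<1$, consider a Hermitian matrix
\[
Z(s)=\begin{bmatrix}B_1&0&\sqrt s\,V_1\\0&B_2&\sqrt{1-s}\,V_2\\ \sqrt s\,V_1^H&\sqrt{1-s}\,V_2^H&C_0+sC_1\end{bmatrix},
\]
with eigenvalues $y_j$ and orthonormal eigenvectors $(x_j,x_j',u_j)$. Let $\Phi\in C^2$ and $g=\Phi'$. We claim that
\begin{equation}\label{eq:der}
\frac d{ds}\Tr\Phi(Z(s))=\sum_ju_j^H\big[V_1^Hg_{y_j}(B_1)V_1-V_2^Hg_{y_j}(B_2)V_2+g(y_j)C_1\big]u_j .
\end{equation}
The derivative equals $\Tr[g(Z)\,dZ/ds]$. The blocks containing $V_1$ contribute
\[
s^{-1/2}\,\mathrm{Re}\sum_jg(y_j)\,x_j^HV_1u_j .
\]
The matrix $\sum_ju_jx_j^H$ vanishes, being an off-diagonal block of the identity. We may therefore replace $g(y_j)$ by $g(y_j)-g(B_1)=(y_j-B_1)g_{y_j}(B_1)$. The eigenvalue equation $(y_j-B_1)x_j=\sqrt s\,V_1u_j$ then gives the first term of \eqref{eq:der}. The second term is obtained in the same way, and the third is immediate.

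Now define isometries and compressions by
\[
J_s(x,x',u)=\big((x,\sqrt s\,u),(x',\sqrt{1-s}\,u)\big),\qquad A_s=J_s^H(A\oplus A'')J_s .
\]
Then $A_s$ has spectrum in $I$ in case (i), and norm less than $M$ in case (ii). Moreover $A_0=A'\oplus A''$, and $A_1$ is permutation similar to $A\oplus A_{22}$. It is enough to show that $\tau(A_s)$ is nondecreasing.

In case (i), $A_s$ has the form $Z(s)$ with
\[
B_1=A',\quad B_2=A_{22},\quad V_1=\begin{bmatrix}A_{13}\\A_{23}\end{bmatrix},\quad V_2=A_{23},\quad C_1=0 .
\]
Take $\Phi=F$. Each summand in \eqref{eq:der} is nonnegative, by Lemma~\ref{lem:comp} tested on the vector $V_1u_j$.

In case (ii), put $V=[A_{31}\ A_{32}]$. Then $A_sA_s^H$ has the form $Z(s)$ with
\[
B_1=A'A'^H,\quad B_2=A_{22}A_{22}^H,\quad V_1=A'V^H,\quad V_2=A_{22}A_{32}^H,\quad C_1=VV^H-A_{32}A_{32}^H .
\]
Take $\Phi=G$. Since $xg_y(x)+g(y)=\gamma_y(x)$, we have $X^Hg_y(XX^H)X+g(y)=\gamma_y(X^HX)$. The bracket in \eqref{eq:der} becomes
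\[
V\gamma_{y_j}(A'^HA')V^H-A_{32}\,\gamma_{y_j}(A_{22}^HA_{22})A_{32}^H .
\]
By triangularity, $A_{22}^HA_{22}$ is the lower right block of $A'^HA'$. So the bracket is nonnegative by Lemma~\ref{lem:comp} for $\gamma$, which extends to the endpoint $0$ by continuity.
\end{proof}

\begin{lemma}\label{lem:suff}
We have $0\le E_n(f,F)\le W(f,F)$ in each of the following cases:
\begin{enumerate}
\item in (H), if $F'$ is $(n+1)$-monotone on $I$;
\item in (S), if $f$ is analytic and $\gamma$ is $(n+1)$-monotone on $(0,M^2)$;
\item in (S), if $F'$ is $(2n+1)$-monotone on $(-M,M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\in\{0,n\}$. In the first two cases, apply Theorem~\ref{th:ssa} to $T_{l+k+m}(f)$ with blocks of sizes $l,k,m$. In the third, apply part (i) to $T_{l+k+m}(\mathbf f)$ with blocks of sizes $2l,2k,2m$. With $E_0=0$, this gives
\[
E_{l+k+m}+E_k\le E_{l+k}+E_{k+m}.
\]
For $k=n$ and $l=m\to\infty$ we get $W+E_n\le2W$. For $k=0$ we get subadditivity, so $E_n\ge E_{jn}/j$, which tends to $0$ as $j\to\infty$.
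\end{proof}

\section{Estimation at a Fixed Size}

We now construct the counterexamples. Let $d\ge2$. To $c\in\R^d$ we associate the polynomial $u(z)=c_1z+\dots+c_dz^d$ and the vector $b\in\R^d$ given by
\[
b_p=\text{coefficient of }z^d\text{ in }u(z)^p .
\]
We have $b_d=c_1^d$. For $p<d$, the entry $b_p$ is $p\,c_1^{p-1}c_{d-p+1}$ plus a polynomial in $c_1,\dots,c_{d-p}$. Solving for $c_1,c_2,\dots$ in turn shows that every $b$ with $b_d>0$ occurs. So, for a real symmetric matrix $D$,
\begin{equation}\label{eq:onto}
b^TDb\ge0\text{ for all }c\in\R^d\quad\Longrightarrow\quad D\ge0 .
\end{equation}

\begin{lemma}\label{lem:exp}
Let $d=n+1$ and $\varepsilon\to0^+$.
\begin{itemize}
\item[(i)] In (H), let $F$ be smooth near $a$ and $f=a+2\sum_{k=1}^dc_k\varepsilon^k\cos k\theta$. Then
\[
W(f,F)-E_n(f,F)=\varepsilon^{2d}\,b^TD_d(F',a)\,b+O(\varepsilon^{2d+1}).
\]
\item[(ii)] In (S), let $G$ be smooth near $a^2$, where $0<a<M$, and $f=a+u(\varepsilon e^{\ii\theta})$. Put $\tilde b_p=a^{p-1}b_p$. Then
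\[
W(f,F)-E_n(f,F)=\varepsilon^{2d}\,\tilde b^TD_d(\gamma,a^2)\,\tilde b+O(\varepsilon^{2d+1}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Replace $F$ in (i), or $G$ in (ii), by its Taylor polynomial of degree $2d$ at $a$ or $a^2$. Since $\|f-a\|_\infty$ and $\kn f$ are $O(\varepsilon)$, Lemma~\ref{lem:LS} and \eqref{eq:local} show that $W-E_n$ changes by $O(\varepsilon^{2d+1})$. It is therefore enough to treat monomials.

(i) Let $F=x^r$. A closed walk contributes to \eqref{eq:kac} only if $R(\mathbf k)\ge d$. It carries the power $\varepsilon^{\sum|k_i|}$, and $\sum|k_i|\ge2R(\mathbf k)$. The terms of order $\varepsilon^{2d}$ thus come from the set $\mathcal M_r$ of closed walks with $R(\mathbf k)=d$ and $\sum|k_i|=2d$. Each has $R(\mathbf k)-n=1$.

Read cyclically, such a walk rises monotonically by $d$ and then falls monotonically by $d$. Suppose it has $p$ positive and $q$ negative steps. There are $r$ positions for the first positive step of the rise, and $\binom{r-1}{p+q-1}$ choices for the positions of the other nonzero steps. Summing over the step lengths gives $b_pb_q$. With $c_0=a$, we find
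\begin{equation}\label{eq:count}
\sum_{\mathbf k\in\mathcal M_r}c_{|k_1|}\cdots c_{|k_r|}=\sum_{p,q}r\binom{r-1}{p+q-1}a^{r-p-q}b_pb_q=b^TD_d(rx^{r-1},a)\,b .
\end{equation}

(ii) Let $G=x^r$. The walk now consists of $r$ pairs of steps, the first of each pair nonnegative and the second nonpositive. There are $r$ choices for the pair where the rise starts, and we number the pairs cyclically from it. The positive steps lie in pairs $1=i_1<\dots<i_p$. The negative steps lie in pairs $j_1<\dots<j_q\le r$ with $j_1\ge i_p$. These choices correspond to the subsets $\{i_2,\dots,i_p,j_1+1,\dots,j_q+1\}$ of $\{2,\dots,r+1\}$. The coefficient of $\varepsilon^{2d}$ is therefore
\[
\sum_{p,q}r\binom r{p+q-1}a^{2r-p-q}b_pb_q=\tilde b^TD_d(rx^r,a^2)\,\tilde b .\qedhere
\]
\end{proof}

For example, $F=x^4$ and $f=1+2\varepsilon\cos\theta-2\varepsilon^2\cos2\theta$ give $E_1-W=8\varepsilon^4+O(\varepsilon^5)$.

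\begin{restated}{th:1}
Inequality \eqref{eq:WB} holds at size $n\ge1$ for all symbols in (H), respectively all analytic symbols in (S), if and only if $F'$, respectively $\gamma$, is $(n+1)$-monotone up to sign. It suffices to test trigonometric polynomials of degree at most $n+1$.
\end{restated}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}, applied to $F$ or $-F$. For necessity, put $d=n+1$. All symbols below are trigonometric polynomials of degree at most $d$, real in (i) and analytic in (ii), and we assume \eqref{eq:WB} for them. Let $\omega_\delta$ be a smooth probability density supported in $[-\delta,\delta]$.

(i) By Lemma~\ref{lem:sign} and a change of sign, it suffices to prove that $F'$ is $d$-monotone on any open interval $J$ where $F''>0$. For symbols with range in $J$ we have $W\ge0$ by Lemma~\ref{lem:LS}, so
\begin{equation}\label{eq:signed}
E_n(f,F)\le W(f,F).
\end{equation}
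Let $F_\delta(x)=\int F(x+t)\omega_\delta(t)\,dt$, a smooth function on $J_\delta=\{x:[x-\delta,x+\delta]\subset J\}$. We have
\begin{equation}\label{eq:moll}
E_m(f,F_\delta)=\int E_m(f+t,F)\,\omega_\delta(t)\,dt
\end{equation}
for all $m$, and the same holds for $W$ by dominated convergence. Hence \eqref{eq:signed} holds for $F_\delta$ and symbols with range in $J_\delta$. Lemma~\ref{lem:exp} and \eqref{eq:onto} give $D_d(F_\delta',a)\ge0$ for $a\in J_\delta$. So $F'_\delta$ is $d$-monotone on $J_\delta$, and we let $\delta\to0$.

(ii) By Lemma~\ref{lem:sign}, it suffices to prove that $\gamma$ is $d$-monotone near any $a^2$ with $0<a<M$ and $\alpha:=\gamma'(a^2)>0$. We first find the sign of $W$. Since $xF'(x)=2\gamma(x^2)$, there are constants $\beta,\beta'$ such that
\[
F(x)=\alpha x^2+\beta\log x+\beta'+\Phi(x),\qquad\Phi(a)=\Phi'(a)=\Phi''(a)=0 .
\]
If $f$ is analytic and $\|f-a\|_\infty\le\rho<a/2$, then $f$ has no zeros in the closed unit disc. Also $\det T_m(f)=f_0^m$, so Jensen's formula gives $E_m(f,\log)=0$ for all $m$. By \eqref{eq:local},
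\[
W(f,F)\ge\Big(\alpha-C\max_{|x-a|\le2\rho}|\Phi''(x)|\Big)\kn f^2 .
\]
Fix $\rho$ so small that the bracket is positive. Then \eqref{eq:signed} holds whenever $\|f-a\|_\infty\le\rho$.

Now regularise by dilations. Set $G_\delta(x)=\int G(e^{2t}x)\omega_\delta(t)\,dt$, which is smooth for $x>0$, and $F_\delta(x)=G_\delta(x^2)$. Formula \eqref{eq:moll} holds with $e^tf$ in place of $f+t$. So for small $\delta$, inequality \eqref{eq:signed} holds for $F_\delta$ whenever $\|f-a\|_\infty<\rho/2$. By Lemma~\ref{lem:exp} and \eqref{eq:onto}, $xG_\delta'(x)$ is $d$-monotone on $((a-\rho/2)^2,(a+\rho/2)^2)$. Letting $\delta\to0$ concludes the proof.
\end{proof}

Inequality \eqref{eq:ssa} with a middle block of size $n$ implies \eqref{eq:signed}, and the argument in (i) after \eqref{eq:signed} does not use convexity. Thus $(n+1)$-monotonicity is also necessary in Theorem~\ref{th:ssa}(i).

\section{Estimation for Large Sizes}

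To prove Theorem~\ref{th:2}, we move the previous examples to high frequencies and add them to a given symbol. The vectors $c$ and $b$ are related as before.

\begin{lemma}\label{lem:two}
Let $\varphi,\chi$ be real trigonometric polynomials, and let $F$ be smooth near the range of $\varphi$. In (H), set
\[
f_{N,\varepsilon}=\varphi+2\sum_{k=1}^dc_k(\varepsilon\chi)^k\cos(2kN\theta),\qquad
\Delta_N(\varepsilon)=\frac{W(f_{N,\varepsilon},F)-E_{(2d-1)N}(f_{N,\varepsilon},F)}N .
\]
If $\varepsilon_N=N^{-\kappa}$ with $\kappa>0$, then
\[
\lim_{N\to\infty}\varepsilon_N^{-2d}\Delta_N(\varepsilon_N)=\Lambda(F):=\frac1{2\pi}\int_{-\pi}^\pi\chi^{2d}\;b^TD_d(F',\varphi)\,b\;d\theta .
\]
\end{lemma}

\begin{proof}
Put $m=(2d-1)N$. Fix a compact interval $L$ on which $F$ is smooth and whose interior contains the range of $\varphi$. We first show that, for a small $\varepsilon_0$ and all $j\ge0$,
\begin{equation}\label{eq:unif}
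|\Delta_N^{(j)}(\varepsilon)|\le C_j\|F\|_{C^{j+2}(L)}\qquad(|\varepsilon|\le\varepsilon_0),
\end{equation}
with $C_j$ independent of $N$ and $F$.

The symbol $f_{N,\varepsilon}$ and its $\varepsilon$-derivatives are uniformly bounded and have degree $O(N)$, so they satisfy $\kn\cdot^2=O(N)$. For $W$, differentiate the integral in Lemma~\ref{lem:W} and use the Cauchy--Schwarz inequality with Douglas' formula. The integral term of $E_m$ is bounded directly. For the trace term, multiply $F$ by a fixed cutoff supported in $L$ and write $F(T)=\int\hat F(t)e^{\ii tT}dt$. Duhamel's formula bounds the operator norm of $\partial_\varepsilon^je^{\ii tT_m(f_{N,\varepsilon})}$ by $C_j(1+|t|)^j$. Taking the trace costs a factor $m=O(N)$, and \eqref{eq:unif} follows.

Let $\ell_{N,j}(F)$ be the $j$-th Taylor coefficient of $\Delta_N$ at $0$. Write
\[
f_{N,\varepsilon}=\sum_{|k|\le d}\varepsilon^{|k|}\psi_k(\theta)e^{2\ii kN\theta},\qquad\psi_0=\varphi,\qquad\psi_k=c_{|k|}\chi^{|k|}\ \ (k\ne0),
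\]
and let $\nu\ge1$ bound the degrees of the $\psi_k$. Apply \eqref{eq:kac} with $F=x^r$, where $r\nu<N$. The steps have the form $2Nk_i+l_i$ with $|l_i|\le\nu$. Such a walk is closed exactly when both $\mathbf k$ and $\mathbf l$ are closed. Its range differs from $2NR(\mathbf k)$ by at most $r\nu$.

If $R(\mathbf k)\le d-1$, the range is less than $m$ and the walk contributes nothing. Hence
\begin{equation}\label{eq:low}
\ell_{N,j}(x^r)=0\qquad(j<2d,\ r\nu<N).
\end{equation}
At order $2d$ only $\mathbf k\in\mathcal M_r$ contribute, each with weight $N+O(r\nu)$. Fix $r$, sum over $\mathbf l$, and use \eqref{eq:count} with $a=\varphi(\theta)$. We get
\[
\lim_{N\to\infty}\ell_{N,2d}(x^r)=\sum_{\mathbf k\in\mathcal M_r}\frac1{2\pi}\int_{-\pi}^\pi\psi_{k_1}\cdots\psi_{k_r}\,d\theta=\Lambda(x^r).
\]
By \eqref{eq:unif} and density of polynomials, $\ell_{N,2d}(F)\to\Lambda(F)$ for every smooth $F$.

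By Jackson's theorem, polynomials of degree less than $N/\nu$ approximate $F$ in $C^{2d+2}(L)$ faster than any power of $1/N$. So \eqref{eq:unif} and \eqref{eq:low} show that, for $j<2d$, $\ell_{N,j}(F)$ also decays faster than any power of $1/N$. Taylor's formula now gives $\Delta_N(\varepsilon_N)=\varepsilon_N^{2d}\ell_{N,2d}(F)+O(\varepsilon_N^{2d+1})$.
\end{proof}

\begin{restated}{th:2}
In (S), the following are equivalent: (a) \eqref{eq:WB} holds for all symbols and all sizes; (b) it holds for each real smooth symbol at all but finitely many sizes; (c) $F'$ or $-F'$ is operator monotone on $(-M,M)$.
\end{restated}

\begin{proof}
Lemma~\ref{lem:suff} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. Assume (b). Since $F$ is even, we may work in (H) with $I=(-M,M)$. By Lemma~\ref{lem:sign} and a change of sign, it suffices to show that $F'$ is $d$-monotone, for each $d\ge2$, near any point $a$ with $F''(a)>0$.

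Let $J\ni a$ be an open interval where $F''>0$. Let $\mathcal O$ be the set of real smooth symbols with range in $J$ and $\min f<a<\max f$. It is open in the Fr\'echet space of real smooth periodic functions. On $\mathcal O$, the functionals $E_m$ and $W$ are continuous and $W\ge0$, by Lemma~\ref{lem:W}. By (b), the relatively closed sets
\[
\mathcal O_l=\{f\in\mathcal O:\ E_m(f,F)\le W(f,F)\text{ for all }m\ge l\}
\]
cover $\mathcal O$. By Baire's theorem, some $\mathcal O_l$ has nonempty interior, and this interior contains a trigonometric polynomial $\varphi$.

Choose a neighbourhood $\mathcal U$ of $\varphi$ and $\delta_0>0$ such that $\mathcal U+t\subset\mathcal O_l$ for $|t|\le\delta_0$. Let $F_\delta(x)=\int F(x+t)\omega_\delta(t)\,dt$ with $\delta<\delta_0$. By \eqref{eq:moll},
\[
E_m(f,F_\delta)\le W(f,F_\delta)\qquad(f\in\mathcal U,\ m\ge l).
\]
The set $\mathcal U$ contains all real smooth symbols close enough to $\varphi$ in some $C^s$ norm. For $\kappa>s$, the symbols $f_{N,\varepsilon_N}$ of Lemma~\ref{lem:two} tend to $\varphi$ in that norm. Hence $\Lambda(F_\delta)\ge0$ for every $\chi$ and $c$.

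Since $\chi$ is arbitrary, $b^TD_d(F'_\delta,\varphi(\theta))\,b\ge0$ for every $\theta$. By \eqref{eq:onto} and Lemma~\ref{lem:mono}, $F_\delta'$ is $d$-monotone on $(\min\varphi,\max\varphi)$. This interval contains $a$, and we let $\delta\to0$.
\end{proof}

\section{Multiples of Widom's Constant}

The last example consists of two narrow spikes of opposite signs. The error is linear in their width, while Widom's constant is asymptotically at most quadratic.

\begin{restated}{th:3}
Let $F\in C^2(\R)$ be convex and not affine, with bounded derivative. In (H), for every $n\ge1$ and $C>0$ there is a real Lipschitz symbol $f$ with $E_n(f,F)>C\,|W(f,F)|$.
\end{restated}

\begin{proof}
The matrix $T_{jn}(f(n\,\cdot))$ is permutation similar to a direct sum of $n$ copies of $T_j(f)$. Hence $E_n(f(n\,\cdot),F)=nE_1(f,F)$ and $W(f(n\,\cdot),F)=nW(f,F)$. It suffices to treat $n=1$.

Put $\mu=\int_\R F''\in(0,\infty)$. For $0<w\le\pi/4$, let
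\[
v(\theta)=\Big(1-\frac{|\theta-\pi/2|}w\Big)_+-\Big(1-\frac{|\theta+\pi/2|}w\Big)_+ .
\]
Its positive and negative parts $v_\pm$ both have integral $w$. Therefore, as $h\to\infty$,
\begin{equation}\label{eq:E1}
\frac{E_1(hv,F)}h=\frac1{2\pi}\int_{-\pi}^\pi\frac{F(hv)-F(0)}h\,d\theta\longrightarrow\frac{w\mu}{2\pi}.
\end{equation}
Since $\eta(t)\le2\sqrt{t(1-t)}$, Lemma~\ref{lem:W} gives
\[
0\le\frac{W(hv,F)}h\le\frac1{\pi^2}\int_\R F''(\lambda)\,Q(\lambda/h)\,d\lambda,\qquad
Q(s)=\iint\frac{\sqrt{(v(\theta)-s)_+(s-v(\phi))_+}}{|e^{\ii\theta}-e^{\ii\phi}|^2}\,d\theta\,d\phi .
\]
The function $Q$ is even and vanishes for $|s|\ge1$. For $0\le s<1$, write $(s-v)_+=v_-+(s-v_+)_+$ and use the subadditivity of the square root.

The part containing $v_-$ is at most $2w^2$, because the supports of $v_\pm$ have length $2w$ and the denominator is at least $2$ on their product.

In the other part, $\theta$ lies in the arc $\{v>s\}$ and $\phi$ lies outside it. If $t$ is their distance on the circle, the numerator is at most
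\[
(t/w)^{1/2}\min(s,t/w)^{1/2}\le s^{1/4}(t/w)^{3/4}.
\]
The integral of $t^{-5/4}$ over the product of an arc and its complement is bounded by an absolute constant. Thus $Q(s)\le2w^2+C_w\min(|s|,1)^{1/4}$, and dominated convergence gives
\[
\limsup_{h\to\infty}\frac{W(hv,F)}h\le\frac{2w^2\mu}{\pi^2}.
\]
In view of \eqref{eq:E1}, the symbol $f=hv$ works when $w<\pi/(4C)$ and $h$ is large.
\end{proof}

\section{Conclusions and Future Works}

We have determined the real $C^2$ functions $G$ for which the constant in \eqref{eq:bar} can be lowered to Widom's constant, for all sizes and all symbols in $\K$ with $\|f\|_\infty<M$. For eigenvalues with real symbols, and for singular values with analytic symbols, the answer is exact at each single size.

For general complex symbols at a single size $n$, a gap remains. Up to sign, $(n+1)$-monotonicity of $F'$ on $(-M,M)$ is necessary by Theorem~\ref{th:1}, and $(2n+1)$-monotonicity is sufficient by Lemma~\ref{lem:suff}. We do not know the exact condition. It would also be useful to describe the convex test functions for which some fixed multiple of $W$ bounds the error. By Theorem~\ref{th:3}, convexity alone is not enough.

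\end{document}
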